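\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend]{algorithm2e}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Polynomial-Time Generating Function for Integer Flows: Supported Nondominated Vectors with Polynomial Delay or in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
This paper shows that the integer flows of any network, with capacities encoded in binary, are exactly the monomials of a polynomial that can be evaluated in polynomial time. The polynomial is a determinant of exponential order whose self-similar structure permits repeated squaring. As a consequence, a randomized algorithm enumerates the supported nondominated vectors of the bi-objective minimum cost integer flow problem with \emph{polynomial delay}. A second one uses \emph{polynomial space} and time quadratic in the number of vectors. Moreover, the exact flow problem is solved in polynomial space and in time linear in the cost range, up to a polynomial factor. This is optimal under the strong exponential time hypothesis. The enumeration results do not extend to general totally unimodular constraints unless $\mathbf{NP}\subseteq\mathbf{BPP}$.
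\end{abstract}

\section{Introduction}

Let $D=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, where parallel arcs are allowed. Given are integer bounds $0\le l\le u$, integer balances $b$, and a matrix $C\in\Z^{d\times m}$ with rows $c^1,\dots,c^d$. The \emph{multi-objective minimum cost integer flow problem} is
\begin{equation}\tag{MMCIF}
\min\Bigl\{Cf \colon \sum_{a\in\delta^+(v)}f_a-\sum_{a\in\delta^-(v)}f_a=b_v\ \ (v\in V),\quad l\le f\le u,\quad f\in\Z^m\Bigr\}.
\end{equation}
For $d=2$ it is called BMCIF. All data are encoded in binary, and $L$ is the encoding length. Feasible solutions are called \emph{flows}. We write $\X$ for the set of flows, assume $\X\neq\varnothing$, and let $\Y=\{Cf\colon f\in\X\}$ be the set of \emph{outcome vectors}.

A vector $y\in\Y$ is \emph{nondominated} if no other vector of $\Y$ is componentwise at most $y$. For a weight vector $\lambda$, let $P_\lambda$ be the problem of minimizing $\lambda^\top Cf$ over $\X$. A flow that is optimal for some $P_\lambda$ with strictly positive $\lambda$ is \emph{supported}, and its image is a \emph{supported nondominated vector}. These vectors form the set $\Y_{SN}$. Those that are vertices of $\operatorname{conv}(\Y)$ are \emph{extreme}.

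For fixed $d$, the extreme supported vectors (B\"okler and Mutzel, 2015) and the supported flows (K\"onen and Stiglmayr, 2023a) can be listed in output-polynomial time. For the whole nondominated set this is impossible unless $\mathbf P=\mathbf{NP}$ (B\"okler et al., 2017). The set $\Y_{SN}$ is not covered by these results, because a single vector can have exponentially many preimages. K\"onen and Stiglmayr (2023b) ask whether it can be listed in output-polynomial time. For $d=2$, they prove this equivalent to listing the distinct cost values of a single-objective flow problem. They also show that the \emph{exact flow problem}, which asks for a flow of prescribed cost, is $\mathbf{NP}$-complete. For the special case of matchings, El Maalouly et al.\ (2025) find the $k$-th smallest distinct cost in time $n^{O(k)}$.

Generating functions are a natural tool, since they merge solutions of equal cost. Two kinds are in use.
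\begin{itemize}
\item Short rational functions (Barvinok, 1994) handle large bounds and allow nondominated vectors to be enumerated with polynomial delay (De Loera et al., 2009). They need a fixed number of variables. For general networks, evaluating the ordinary generating function of $\X$ is at least as hard as counting bipartite perfect matchings.
\item Determinants with random entries (Lov\'asz, 1979; Mulmuley et al., 1987; Camerini et al., 1992) handle any number of variables, but their order grows with the capacities. Proximity arguments can shrink the capacities first, as in Lassota and Ligthart (2025). The order then grows with the size of the costs instead.
\end{itemize}

This paper obtains the advantages of both. Theorem~\ref{thm:main} gives a polynomial whose monomials are exactly the flows and which is evaluated with $\poly(L)$ operations, for arbitrary graphs and capacities. It leads to randomized algorithms for the following tasks.
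\begin{enumerate}
\item For BMCIF, the set $\Y_{SN}$ is enumerated with polynomial delay, hence in total time $|\Y_{SN}|\poly(L)$. It is also enumerated in polynomial space, with a flow for every vector (Theorem~\ref{thm:bi}). Both statements are stronger than the open question asks.
\item The same bounds hold for the whole outcome set $\Y$, even if $d$ is part of the input (Theorems~\ref{thm:delay} and~\ref{thm:space}).
\item The exact flow problem with cost range $R$ is solved in time $(R+1)\poly(L)$ and polynomial space (Theorem~\ref{thm:exact}).
\end{enumerate}

Several ingredients are borrowed. Redundant binary digits are standard for bounded knapsack problems (Lawler, 1979). Determinants indexed by arcs appear in network coding (Koetter and M\'edard, 2003), and self-similar graphs are processed bottom-up by Lengauer and Wanke (1988). We recover exponents from residues and derivatives as in sparse interpolation (Garg and Schost, 2009; Huang, 2019), and we extract coefficients in small space as in Lokshtanov and Nederlof (2010). The new step is a tree-shaped network that represents the carries between digits exactly, and whose branches can share their random entries without losing any flow.

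Section~\ref{sec:output} fixes the complexity notions. Section~\ref{sec:poly} constructs the polynomial, and Section~\ref{sec:algo} derives the algorithms. Section~\ref{sec:tu} shows that total unimodularity alone is not sufficient. Section~\ref{sec:concl} lists what remains open.

\section{Output-Sensitive Complexity and Existing Results}\label{sec:output}

\begin{definition}[see Johnson et al., 1988]
An algorithm that outputs each element of a finite set $K$ exactly once
\begin{itemize}
\item is \emph{output-polynomial} if it runs in time $\poly(L,|K|)$,
\item has \emph{polynomial delay} if it takes $\poly(L)$ steps before the first output, between consecutive outputs, and after the last one,
\item uses \emph{polynomial space} if its working memory has size $\poly(L)$.
\end{itemize}
\end{definition}

For a randomized algorithm we require that, with probability at least $1-2^{-L}$, the entire run is correct and meets the stated bounds. Table~\ref{tab} places the new results among the existing ones.

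\begin{table}[htb]\centering\footnotesize
\caption{Enumeration problems for MMCIF. The new algorithms are randomized.}\label{tab}
\begin{tabular}{lll}
\toprule
set & previously & this paper\\\midrule
extreme supported vectors, $d$ fixed & output-polynomial & \\
supported flows, $d$ fixed & output-polynomial & \\
supported vectors, $d=2$ & open & polynomial delay, or polynomial space\\
supported vectors, $d$ fixed & open & output-polynomial\\
all outcome vectors, any $d$ & open & polynomial delay, or polynomial space\\
nondominated vectors, $d=2$ & hard & \\
\bottomrule
\end{tabular}
\end{table}

K\"onen and Stiglmayr (2023b) show that it is $\mathbf{NP}$-hard to compute the lexicographic successor of a given supported vector. They conclude that ordered enumeration in output-polynomial time is impossible unless $\mathbf P=\mathbf{NP}$. This conclusion does not follow, since any output-polynomial algorithm can be followed by sorting. Their hardness theorem concerns a single successor query, and it is consistent with the results below.

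\section{A Generating Polynomial for Integer Flows}\label{sec:poly}

\subsection{Preliminaries}

Up to Theorem~\ref{thm:main} we assume $b=0$ and $l=0$, and we call the flows \emph{circulations}. We write $x^g=\prod_{a\in A}x_a^{g_a}$.

\begin{lemma}\label{lem:digits}
For every integer $u\ge0$ one can compute digits $u_0,\dots,u_h\in\{0,1,2\}$ with $h\le\log_2(u+1)$ and $u=\sum_j2^ju_j$ such that every integer $0\le g\le u$ equals $\sum_j2^jg_j$ for some integers $0\le g_j\le u_j$.
\end{lemma}

\begin{proof}
For $u\le2$ take $u_0=u$. Otherwise choose $u_0\in\{1,2\}$ with the parity of $u$, and continue with $(u-u_0)/2$. If $g<u_0$, put $g_0=g$. If not, choose $g_0\in\{u_0-1,u_0\}$ with the parity of $g$. Then $g-g_0$ is even and lies between $0$ and $u-u_0+1$. Since $u-u_0$ is even, $(g-g_0)/2\le(u-u_0)/2$, and induction applies.
\end{proof}

Let $u_{a,0},\dots,u_{a,h}$ be the digits of $u_a$, padded with zeros to a common length. The digits of a circulation are in general not circulations, so carries have to pass between them. A unit in digit $j+1$ is worth two units in digit $j$. No single arc can express this exchange rate, but a branching can.

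\begin{definition}
Take a complete binary tree of depth $h$, and call its vertices \emph{blocks}. The \emph{tree network} has a node $(v,\tau)$ for every $v\in V$ and every block $\tau$. It has the following arcs, all of capacity one.
\begin{itemize}
\item[(i)] If $\tau$ has depth $j$, then for each $a=(v,w)\in A$ there are $u_{a,j}$ \emph{copies} of $a$ from $(v,\tau)$ to $(w,\tau)$.
\item[(ii)] If $\tau$ has parent $\sigma$, then for each $v\in V$ there are $2m$ \emph{down-links} from $(v,\sigma)$ to $(v,\tau)$ and $2m$ \emph{up-links} from $(v,\tau)$ to $(v,\sigma)$.
\end{itemize}
\end{definition}

There are $2^j$ blocks of depth $j$, so $a$ has exactly $u_a$ copies in total. The tree network has at most $2^{\poly(L)}$ arcs and is never built explicitly.

Every arc that touches a block $\tau$ receives a \emph{name} at $\tau$. The name of a copy consists of $a$ and its number among the parallel copies. The name of a link consists of $v$, its direction, its number, and whether its other end lies in the parent, the left child or the right child. Blocks of equal depth use the same $O(nm)$ names.

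\begin{definition}
For every depth $j$ and every pair of names $\nu,\nu'$, let $\xi_j(\nu,\nu')$ be a variable. Put $x_e=x_a$ if $e$ is a copy of $a$, and $x_e=1$ if $e$ is a link. The matrix $W$ is indexed by the arcs of the tree network. Its entries are
\[
W[e,e']=x_e\,\xi_j(\nu,\nu')
\]
if the head of $e$ is the tail of $e'$, this node lies in a block of depth $j$, and $\nu,\nu'$ are the names of $e,e'$ at that block. All other entries are zero. We set $\Psi(x,\xi)=\det(I-W)$.
\end{definition}

There are only $\poly(L)$ variables $\xi$, because blocks of equal depth share them.

\subsection{The Monomials of the Determinant}

Sharing variables allows terms of the determinant to cancel. The next lemma shows that no circulation is lost in this way.

\begin{lemma}\label{lem:support}
We have $\Psi=\sum_g\psi_g(\xi)\,x^g$, where $g$ ranges over the circulations. Each $\psi_g$ is nonzero over every field, and no two of them have a monomial in common.
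\end{lemma}

\begin{proof}
Expanding the determinant gives
\[
\Psi=\sum_{E}\ \sum_{\pi}\ \pm\prod_{e\in E}W[e,\pi(e)],
\]
where $E$ ranges over the arc sets of the tree network and $\pi$ over the permutations of $E$. In a nonzero term, $\pi$ matches the arcs of $E$ entering any node with those leaving it. So $E$ is balanced at every node.

Let $g_a\le u_a$ be the number of copies of $a$ in $E$. Add the balance equations of the nodes $(v,\tau)$ over all $\tau$. The links cancel, and hence $g$ is a circulation. The term contributes to $x^g$. Its total degree in the variables $\xi_j(\nu,\cdot)$ for which $\nu$ names a copy of $a$ is $g_a$. Thus the monomial in $\xi$ determines $g$.

Now fix a circulation $g$. We give values $0$ and $1$ to $\xi$ such that $\psi_g(\xi)=\pm1$. By Lemma~\ref{lem:digits}, write $g_a=\sum_j2^jg_{a,j}$ with $0\le g_{a,j}\le u_{a,j}$. Let $\beta_j(v)$ be the inflow minus the outflow of $(g_{a,j})_{a\in A}$ at $v$, so that $|\beta_j(v)|\le2m$. Define the carries
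\[
\gamma_j(v)=\sum_{i=j}^{h}2^{i-j}\beta_i(v),\qquad j=0,\dots,h+1 .
\]
Then $\gamma_{h+1}=0$ and $\gamma_j=\beta_j+2\gamma_{j+1}$. Since $g$ is a circulation, $\gamma_0=0$. Therefore
\[
|\gamma_j(v)|=\Bigl|\sum_{i<j}2^{i-j}\beta_i(v)\Bigr|\le2m .
\]

In every block $\tau$ of depth $j$, select the first $g_{a,j}$ copies of each arc $a$. If $j\ge1$, also select links at $v$ between $\tau$ and its parent: the first $\gamma_j(v)$ up-links if $\gamma_j(v)>0$, and the first $-\gamma_j(v)$ down-links if $\gamma_j(v)<0$. At the node $(v,\tau)$, the number of selected entering arcs minus the number of selected leaving arcs is
\[
\beta_j(v)+2\gamma_{j+1}(v)-\gamma_j(v)=0 .
\]
The selected names depend only on the depth. For each $j$ and $v$ we can thus choose one bijection from the selected entering names to the selected leaving names. Set $\xi_j(\nu,\nu')=1$ for the pairs of these bijections, and set all other variables $\xi$ to zero.

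Now $W$ is the matrix of a permutation of the selected arcs, with row $e$ scaled by $x_e$, and it is zero elsewhere. Hence
\[
\Psi=\prod_{O}\Bigl(1-\prod_{e\in O}x_e\Bigr),
\]
where $O$ ranges over the cycles of this permutation. A cycle consisting of links only would stay at one node $v\in V$ and trace a closed walk in the tree. It would use some tree edge in both directions, which the selection excludes. So every factor has positive degree in $x$, and the unique term of highest degree is the product over all selected arcs. This term is $\pm x^g$.
\end{proof}

\begin{example}
Let $a_1,a_2$ be arcs from $v$ to $w$ of capacity $1$, and let $a_3$ be an arc from $w$ to $v$ of capacity $3$. The circulation $(1,1,2)$ has the digits $(1,1,0)$ and $(0,0,1)$, and neither is balanced. In the tree network, the root sends two units from $v$ to $w$ and passes one down to each child. Each child returns its unit along its copy of $a_3$ and passes it up at $v$.
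\end{example}

\subsection{Evaluation by Repeated Squaring}

For a block $\tau$, let $Z_\tau$ be the set of arcs with both ends in the subtree rooted at $\tau$. Let $D_\tau$ and $U_\tau$ be the down-links and up-links between $\tau$ and its parent. Both sets are empty for the root. Define
\begin{align*}
\Delta_\tau&=\det\bigl(I-W[Z_\tau,Z_\tau]\bigr),\\
Y_\tau&=W[D_\tau,U_\tau]+W[D_\tau,Z_\tau]\bigl(I-W[Z_\tau,Z_\tau]\bigr)^{-1}W[Z_\tau,U_\tau].
\end{align*}
The matrix $Y_\tau$ has order at most $2nm$. Both quantities depend only on the depth $j$ of $\tau$, and we denote them by $\Delta_j$ and $Y_j$. In particular, $\Psi=\Delta_0$.

Let $N_\tau$ consist of the copies in $\tau$ and the links between $\tau$ and its children. Obtain $\widetilde W$ from $W[D_\tau\cup N_\tau,\,U_\tau\cup N_\tau]$ by replacing, for each child $\sigma$, the submatrix $W[D_\sigma,U_\sigma]$ with $Y_{j+1}$. This matrix has $O(nm)$ rows and columns.

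\begin{lemma}\label{lem:schur}
Let $x$ and $\xi$ take values in a commutative ring in which $\Delta_0,\dots,\Delta_h$ are units, and put $\Delta_{h+1}=1$. For a block $\tau$ of depth $j$,
\begin{align*}
\Delta_j&=\Delta_{j+1}^2\,\det\bigl(I-\widetilde W[N_\tau,N_\tau]\bigr),\\
Y_j&=\widetilde W[D_\tau,U_\tau]+\widetilde W[D_\tau,N_\tau]\bigl(I-\widetilde W[N_\tau,N_\tau]\bigr)^{-1}\widetilde W[N_\tau,U_\tau].
\end{align*}
\end{lemma}

\begin{proof}
For a leaf, this is the definition. Otherwise consider
\[
\begin{pmatrix}I-W[Z_\tau,Z_\tau]&-W[Z_\tau,U_\tau]\\-W[D_\tau,Z_\tau]&-W[D_\tau,U_\tau]\end{pmatrix}.
\]
Its upper left part has determinant $\Delta_j$ and Schur complement $-Y_j$. We eliminate this part in stages, using that $Z_\tau$ is the disjoint union of $N_\tau$ and the sets $Z_\sigma$ of the two children.

An arc of $Z_\sigma$ can be preceded only by an arc of $Z_\sigma\cup D_\sigma$ and followed only by an arc of $Z_\sigma\cup U_\sigma$. So eliminating $Z_\sigma$ contributes the factor $\Delta_{j+1}$ and changes only the submatrix with rows $D_\sigma$ and columns $U_\sigma$, which becomes $-Y_{j+1}$. Do this for both children, and then eliminate $N_\tau$. The formulas follow.
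\end{proof}

We now return to arbitrary balances and lower bounds.

\begin{theorem}\label{thm:main}
For every instance of MMCIF there is a polynomial
\[
\Phi(x,\xi)=\sum_{f\in\X}\varphi_f(\xi)\,x^f
\]
with integer coefficients and $\poly(L)$ auxiliary variables $\xi$ that has the following properties.
\begin{itemize}
\item[(i)] The polynomials $\varphi_f$ are linearly independent over every field and have degree at most $2^{\poly(L)}$.
\item[(ii)] A straight-line program that computes $\Phi$ with $\poly(L)$ additions, subtractions, multiplications and divisions can be constructed in polynomial time.
\item[(iii)] For every field $\F$ and every $x\in(\F\setminus\{0\})^m$, there is a nonzero polynomial in $\xi$ of degree at most $2^{\poly(L)}$ outside whose zero set the program never divides by zero.
\end{itemize}
\end{theorem}

\begin{proof}
Compute a flow $f^0$. Replace each arc $a$ by a forward arc $a^+$ of capacity $u_a-f^0_a$ and a backward arc $a^-$ of capacity $f^0_a-l_a$. The map $g\mapsto f^0+g^+-g^-$ sends the circulations of this residual network onto $\X$. In its polynomial $\Psi$, substitute $x_a$ for $x_{a^+}$ and $x_a^{-1}$ for $x_{a^-}$, and multiply by $x^{f^0}$. Call the result $\Phi$.

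Each $\varphi_f$ is the sum of the $\psi_g$ over the preimages of $f$. By Lemma~\ref{lem:support}, these sums are nonzero and have pairwise disjoint sets of monomials. Their degree is at most the order of $W$. This proves (i).

The program applies Lemma~\ref{lem:schur} for $j=h,\dots,0$. Determinants and adjugates are computed without division (Berkowitz, 1984), and $x^{f^0}$ by repeated squaring. This proves (ii).

The only divisors are the $x_a$ and the determinants $\Delta_j/\Delta_{j+1}^2$. They are nonzero whenever $\prod_j\Delta_j$ is nonzero. This product equals $1$ at $\xi=0$, which proves (iii).
\end{proof}

\section{Determining the Supported Nondominated Vectors}\label{sec:algo}

We first list all outcome vectors. For this purpose, one objective is enough. If $|c^i(f)|\le B$ for all $i$ and all flows, then the value of $c=\sum_i(2B+1)^{i-1}c^i$ encodes the vector $Cf$, and $c$ has size $\poly(L)$.

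So let $c\in\Z^m$, let $c_{\min}$ and $c_{\max}$ be the extreme costs of a flow, and put $R=c_{\max}-c_{\min}$. A \emph{box} $\B$ is the set of flows that satisfy tighter bounds $l'\le f\le u'$. Write
\[
S(\B)=\{c(f)-c_{\min}\colon f\in\B\}\subseteq\{0,\dots,R\},\qquad S=S(\X).
\]
Each algorithm below makes at most $2^{\poly(L)}$ calls to randomized subroutines. We allow each call an error probability $\delta=2^{-\poly(L)}$ small enough for a union bound, and we argue as if no call fails.

\subsection{Costs in Residue Classes}

We use Linnik's theorem in the following form.

\begin{theorem}[Iwaniec and Kowalski, 2004, Corollary 18.8]\label{thm:linnik}
There are constants $p_0$ and $\kappa\ge4$ such that, for every prime $p\ge p_0$ and every $z\ge p^\kappa$, the number of primes $Q\le z$ with $Q\equiv1\pmod p$ is $\Omega\bigl(z/(p^{3/2}\log z)\bigr)$.
\end{theorem}

\begin{lemma}\label{lem:classes}
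Let $\B$ be a box and $p$ a prime with $p_0\le p\le2^{\poly(L)}$. Put $S_r=\{s\in S(\B)\colon s\equiv r\pmod p\}$. Each of the following can be done in time $p\poly(L)$ with error probability $\delta$.
\begin{itemize}
\item[(i)] For all residues $r$ together, decide whether $S_r$ has zero, one or more elements, and find the element if there is exactly one.
\item[(ii)] For a given $r$ with $S_r\ne\varnothing$, find the lexicographically smallest $f\in\B$ with $c(f)-c_{\min}\equiv r\pmod p$, or report that $S_r=\varnothing$. This needs only space $\poly(L)$.
\end{itemize}
\end{lemma}

\begin{proof}
An empty box is recognized by a maximum flow computation. Otherwise, apply Theorem~\ref{thm:main} to $\B$ and substitute $x_a=t^{c_a}$. After multiplication by $t^{-c_{\min}}$ we obtain
\[
F(t)=\sum_{s\in S(\B)}F_s(\xi)\,t^s ,
\]
where the $F_s$ are linearly independent over every field.

Take $z=2^{\poly(L)}$ sufficiently large. By Theorem~\ref{thm:linnik}, testing $\sqrt p\,\poly(L)$ random candidates yields a prime $Q\equiv1\pmod p$ with $R<\sqrt z<Q\le z$. Raising random nonzero elements to the power $(Q-1)/p$ yields an element $\omega\in\F_Q$ of order $p$. Choose the values of $\xi$ uniformly from $\F_Q$.

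For $i=0,\dots,p-1$, run the program at $t=\omega^i(1+\varepsilon)$ in the ring $\F_Q[\varepsilon]/(\varepsilon^2)$. A divisor is a unit in this ring as soon as its constant part is nonzero. The result is $F(\omega^i)+\varepsilon\,\omega^iF'(\omega^i)$. Hence
\[
\frac1p\sum_{i=0}^{p-1}\omega^{-ri}F\bigl(\omega^i(1+\varepsilon)\bigr)=\mu_r+\varepsilon\eta_r,
\quad\text{where}\quad
\mu_r=\sum_{s\in S_r}F_s(\xi),\quad \eta_r=\sum_{s\in S_r}sF_s(\xi).
\]
By linear independence, $\mu_r$ is a nonzero polynomial in $\xi$ whenever $S_r\ne\varnothing$. Likewise, for $s\in\{0,\dots,R\}$, the polynomial $\eta_r-s\mu_r$ is nonzero unless $S_r\subseteq\{s\}$. Together with the polynomials of Theorem~\ref{thm:main}(iii), we have at most $p(R+3)$ nonzero polynomials. Their degrees are at most $2^{\poly(L)}$, independently of $z$. For large $z$, the Schwartz--Zippel lemma shows that, with the required probability, none of them vanishes at $\xi$.

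In this case, $S_r=\varnothing$ if and only if $\mu_r=0$. A nonempty class is a singleton if and only if $\eta_r/\mu_r\in\{0,\dots,R\}$, and then this quotient is its element. All $p$ sums are obtained by one fast Fourier transform of length $p$ (Bluestein, 1970). This proves (i).

A single $\mu_r$ can be accumulated term by term in space $\poly(L)$. So we can test $S_r$ for emptiness in any box. Binary search on the bounds, one arc after the other, finds the lexicographically smallest flow with $\poly(L)$ such tests. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:primes}
Let $1\le k\le2(R+1)$. In time $\poly(L)$ one can draw a list of $\poly(L)$ primes between $p_0$ and $k\poly(L)$ such that, for any fixed $T\subseteq\{0,\dots,R\}$, the following holds with probability $1-\delta$.
\begin{itemize}
\item[(i)] If $|T|\le2k$, then each element of $T$ is alone in its residue class for some prime of the list.
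\item[(ii)] If $|T|>2k$, then $T$ meets more than $k$ residue classes for some prime of the list.
\end{itemize}
\end{lemma}

\begin{proof}
Draw independently and uniformly from the primes in $[P,2P]$. By Chebyshev's bounds, some $P=k\poly(L)$ with $P\ge p_0$ provides at least $16k\log_2(R+2)$ primes. A nonzero difference of two elements has at most $\log_2(R+2)$ prime divisors. So in a set of at most $2k$ elements, a given element shares its class with probability at most $1/8$. Repetition gives (i).

For (ii), fix $2k$ elements of $T$. By Markov's inequality, with probability at least $3/4$ fewer than $k$ of them share a class with another one of them. Repetition gives (ii).
\end{proof}

\subsection{Polynomial Delay}

The procedure $\textsc{Test}(\B,k)$ draws the primes of Lemma~\ref{lem:primes} and applies Lemma~\ref{lem:classes}(i) to each of them. If some prime has more than $k$ nonempty classes, it answers \emph{large}. Otherwise it returns the elements of all singleton classes. It takes time $k\poly(L)$.

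The answer \emph{large} implies $|S(\B)|>k$. In the other case, Lemma~\ref{lem:primes}(ii) gives $|S(\B)|\le2k$, and by Lemma~\ref{lem:primes}(i) the returned set is $S(\B)$.

A large box does not reveal its costs. Algorithm~\ref{alg} therefore shrinks it until both of its halves can be read.

\begin{algorithm}[htb]
\KwData{an integer $k\ge1$}
\KwResult{the set $S$, marked as complete, or more than $k$ elements of $S$}
\lIf{$\textsc{Test}(\X,k)$ returns a set}{\KwRet this set, marked as complete}
$\B\leftarrow\X$\;
\While{true}{
split $\B$ into $\B_1,\B_2$ by halving an interval $[l'_a,u'_a]$ with $l'_a<u'_a$\;
\eIf{$\textsc{Test}(\B_i,k)$ answers large for some $i\in\{1,2\}$}{$\B\leftarrow\B_i$\;}{\KwRet the union of the two returned sets\;}
}
\caption{Collect}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:delay}
A randomized algorithm enumerates $\Y$ with polynomial delay, even if $d$ is part of the input.
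\end{theorem}

\begin{proof}
Throughout the loop of Algorithm~\ref{alg} we have $|S(\B)|>k$. So $\B$ contains two flows and can be split, and the returned union $S(\B)$ has more than $k$ elements. At most $m(L+1)$ halvings are possible. Thus the algorithm takes time at most $kq$ for some $q=\poly(L)$. We choose $q$ to cover also the removal of duplicates with a trie.

Run it for $k=1,2,4,\dots$ until the result is marked as complete, and put new values into a queue. The round $k=2^j$ ends by time $2^{j+1}q$. At that point at least $\min\{2^j,|S|\}$ values are known. Hence the $i$-th value is known by time $4iq$, and the computation ends by time $4|S|q$. Releasing one value every $4q$ steps gives polynomial delay. This last step is a standard buffering argument; see Capelli and Strozecki (2019).
\end{proof}

\subsection{Polynomial Space}

\begin{theorem}\label{thm:space}
A randomized algorithm enumerates $\Y$ in polynomial space, together with one flow for each vector. The $i$-th vector appears within time $i^2\poly(L)$, and the total time is $|\Y|^2\poly(L)$. Again, $d$ may be part of the input.
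\end{theorem}

\begin{proof}
Let $f(p,r)$ be the flow of Lemma~\ref{lem:classes}(ii) for the box $\X$, and let $s(p,r)=c(f(p,r))-c_{\min}$. These objects do not depend on the random choices, so they can be recomputed instead of stored.

We work in rounds $k=1,2,4,\dots$. Each round appends the primes of Lemma~\ref{lem:primes} to a list $p_1,p_2,\dots$. For each new prime $p_j$ and each nonempty class $r$, compute $s=s(p_j,r)$. Output $s$ and $f(p_j,r)$ unless
\[
s(p_{j'},\,s\bmod p_{j'})=s\qquad\text{for some }j'<j .
\]
Stop after round $k$ if at most $k$ values have been output in total.

Each value of the form $s(p_j,r)$ is output exactly once. If $|S|>2k$, then by Lemma~\ref{lem:primes}(ii) more than $k$ values have appeared after round $k$. If $|S|\le2k$, then by Lemma~\ref{lem:primes}(i) all of them have appeared. So the algorithm never stops early, and it stops at the latest in the first round with $k\ge|S|$. Moreover, the $i$-th value appears at the latest in the first round with $k\ge i$.

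There are $\poly(L)$ rounds, so the list of primes has size $\poly(L)$. Round $k$ makes $k\poly(L)$ calls to Lemma~\ref{lem:classes}(ii), each taking time $k\poly(L)$ and space $\poly(L)$.
\end{proof}

\subsection{From Outcome Vectors to Supported Vectors}

By complementary slackness, the optimal flows of $P_\lambda$ form a box. An optimal node potential fixes each arc of nonzero reduced cost at one of its bounds and leaves the other arcs free (Ahuja et al., 1993). Theorems~\ref{thm:delay} and~\ref{thm:space} therefore apply to the set $\Y(\lambda)$ of optimal outcome vectors of $P_\lambda$, for any $d$. As in K\"onen and Stiglmayr (2023b), it remains to visit the relevant weights.

\begin{theorem}\label{thm:bi}
For BMCIF, randomized algorithms enumerate $\Y_{SN}$
\begin{itemize}
\item[(i)] with polynomial delay,
\item[(ii)] in polynomial space and time $|\Y_{SN}|^2\poly(L)$, with one flow for each vector,
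\item[(iii)] in lexicographic order in time $|\Y_{SN}|\poly(L)$, or in lexicographic order in polynomial space and time $|\Y_{SN}|^3\poly(L)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\lambda_\theta=(1-\theta,\theta)$. Start with a flow $f$ that minimizes $(c^1,c^2)$ lexicographically, and output $Cf$. Then repeat the following steps.
\begin{enumerate}
\item Compute the largest $\theta\le1$ for which $f$ is optimal for $P_{\lambda_\theta}$. This is a linear program in $\theta$ and the node potentials. Stop if $\theta=1$.
\item Enumerate $\Y(\lambda_\theta)$, omitting the vector $Cf$.
\item Replace $f$ by an optimal flow of $P_{\lambda_\theta}$ that minimizes $c^2$.
\end{enumerate}
The initial flow is optimal for small positive $\theta$, and the flow of step~3 stays optimal when $\theta$ increases slightly. So the computed values of $\theta$ are positive and strictly increasing. Each is $1$ or is determined by two outcome vectors, and hence has size $\poly(L)$.

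Between two consecutive computed values, and between $0$ and the first one, the only optimal vector is $Cf$ for the current $f$. Thus every supported vector is found. The values of $\theta$ for which a given vector is optimal form an interval. So $Cf$ is the only vector of step~2 that has been output before. By the maximality of $\theta$, step~2 outputs at least one new vector.

Using Theorem~\ref{thm:delay} or Theorem~\ref{thm:space} in step~2 proves (i) and (ii). For (iii), either sort the output of (i), or rerun (ii) once per vector and keep only the smallest vector that exceeds the previous one.
\end{proof}

\begin{theorem}
For every fixed $d$, a randomized algorithm enumerates $\Y_{SN}$ in output-polynomial time.
\end{theorem}

\begin{proof}
Compute the extreme supported vectors in output-polynomial time (B\"okler and Mutzel, 2015). Partition the strictly positive normalized weights into cells according to which extreme vectors are optimal. Since $d$ is fixed, the cells and a rational point in each are found in time polynomial in $L$ and the number of extreme vectors. The set $\Y(\lambda)$ is the intersection of $\Y$ with the convex hull of the optimal extreme vectors, so it is constant on a cell. Apply Theorem~\ref{thm:delay} once per cell and remove duplicates.
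\end{proof}

\subsection{The Exact Flow Problem}

\begin{theorem}\label{thm:exact}
A randomized algorithm finds a flow of prescribed cost, or reports that none exists, in time $(R+1)\poly(L)$ and space $\poly(L)$. Under the randomized strong exponential time hypothesis, time $(R+1)^{1-\varepsilon}\poly(L)$ is impossible for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Reject a target outside $[c_{\min},c_{\max}]$. Otherwise apply Lemma~\ref{lem:classes}(ii) with a prime $p$ such that $\max\{R,p_0\}<p\le2\max\{R,p_0\}$.

For the lower bound, take a subset sum instance with $n$ items and target $T$, and discard the items larger than $T$. K\"onen and Stiglmayr (2023b) encode it by a path with two parallel arcs per item, so that $R\le nT$. Under the hypothesis, for every $\varepsilon>0$ there is an $\eta>0$ such that subset sum cannot be solved in time $O(T^{1-\varepsilon}2^{\eta n})$ (Abboud et al., 2022). The claim follows.
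\end{proof}

\section{Beyond Network Flows}\label{sec:tu}

The usual reason for regarding supported solutions of flow problems as easy is total unimodularity. It does not explain the results above. The following argument is the classical reduction for partially ordered knapsacks (see Johnson and Niemi, 1983).

\begin{theorem}
Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no randomized output-polynomial algorithm enumerates the supported nondominated vectors of bi-objective binary programs with totally unimodular constraints.
\end{theorem}

\begin{proof}
Given a graph with $n$ vertices, take binary variables $x_v$ for the vertices and $z_e$ for the edges. Require $z_e\le x_v$ whenever $v\in e$. The constraint matrix is the transposed incidence matrix of a directed graph, so it is totally unimodular. Use the objectives $c$ and $-c$, where
\[
c=\sum_vx_v+(n+1)\sum_ez_e .
\]
All outcome vectors are supported, and there are $O(n^3)$ of them. For $k\le n$, the value $k+(n+1)\binom k2$ is attained if and only if the graph has a clique of size $k$.
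\end{proof}

The proof of Theorem~\ref{thm:delay} shows that, under the same assumption, Theorem~\ref{thm:main} cannot extend to all totally unimodular systems either.

\section{Conclusion}\label{sec:concl}

This paper represents all integer flows of a network by one polynomial that can be evaluated in polynomial time, however large the capacities are. For BMCIF, the supported nondominated vectors can therefore be listed with polynomial delay, or in polynomial space. The results are theoretical, and the algorithms have not been implemented.

Several questions remain open. The algorithm with polynomial delay stores the vectors it has found, returns no flows, and does not order the vectors within a face. We do not know whether any of these restrictions can be lifted without increasing the delay. For $d\ge3$, polynomial delay is proved here only for a single weighted sum scalarization.

Finally, all algorithms are randomized. A deterministic output-polynomial algorithm would solve exact matching in bipartite graphs, for which a polynomial algorithm has recently been announced (Du, 2026). Deterministic polynomial delay appears to require more, for example an explicit choice of the parameters $\xi$ in Theorem~\ref{thm:main}.

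\section*{References}
\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abboud A, Bringmann K, Hermelin D, Shabtay D (2022) SETH-based lower bounds for subset sum and bicriteria path. ACM Trans Algorithms 18.
\item Ahuja RK, Magnanti TL, Orlin JB (1993) Network Flows. Prentice Hall.
\item Barvinok AI (1994) A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. Math Oper Res 19.
\item Berkowitz SJ (1984) On computing the determinant in small parallel time using a small number of processors. Inf Process Lett 18.
\item Bluestein LI (1970) A linear filtering approach to the computation of discrete Fourier transform. IEEE Trans Audio Electroacoust 18.
\item B\"okler F, Ehrgott M, Morris C, Mutzel P (2017) Output-sensitive complexity of multiobjective combinatorial optimization. J Multi-Criteria Decis Anal 24.
\item B\"okler F, Mutzel P (2015) Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. ESA.
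\item Camerini PM, Galbiati G, Maffioli F (1992) Random pseudo-polynomial algorithms for exact matroid problems. J Algorithms 13.
\item Capelli F, Strozecki Y (2019) Incremental delay enumeration: space and time. Discrete Appl Math 268.
\item De Loera JA, Hemmecke R, K\"oppe M (2009) Pareto optima of multicriteria integer linear programs. INFORMS J Comput 21.
\item Du Y (2026) Bipartite exact matching in P. arXiv:2604.01571.
\item El Maalouly N, Haslebacher S, Taubner A, Wulf L (2025) On finding $\ell$-th smallest perfect matchings. ESA.
\item Garg S, Schost \'E (2009) Interpolation of polynomials given by straight-line programs. Theor Comput Sci 410.
\item Huang QL (2019) Sparse polynomial interpolation over fields with large or zero characteristic. ISSAC.
\item Iwaniec H, Kowalski E (2004) Analytic Number Theory. American Mathematical Society.
\item Johnson DS, Niemi KA (1983) On knapsacks, partitions, and a new dynamic programming technique for trees. Math Oper Res 8.
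\item Johnson DS, Yannakakis M, Papadimitriou CH (1988) On generating all maximal independent sets. Inf Process Lett 27.
\item Koetter R, M\'edard M (2003) An algebraic approach to network coding. IEEE/ACM Trans Netw 11.
\item K\"onen D, Stiglmayr M (2023a) An output-polynomial time algorithm to determine all supported efficient solutions for multi-objective integer network flow problems. arXiv preprint.
\item K\"onen D, Stiglmayr M (2023b) Output-sensitive complexity of multi-objective integer network flow problems. arXiv preprint.
\item Lassota A, Ligthart K (2025) Parameterized algorithms for matching integer programs with additional rows and columns. ICALP.
\item Lawler EL (1979) Fast approximation algorithms for knapsack problems. Math Oper Res 4.
\item Lengauer T, Wanke E (1988) Efficient solution of connectivity problems on hierarchically defined graphs. SIAM J Comput 17.
\item Lokshtanov D, Nederlof J (2010) Saving space by algebraization. STOC.
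\item Lov\'asz L (1979) On determinants, matchings, and random algorithms. FCT.
\item Mulmuley K, Vazirani UV, Vazirani VV (1987) Matching is as easy as matrix inversion. Combinatorica 7.
\end{list}

\end{document}
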